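\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}
\usepackage[T1]{fontenc}
\usepackage{natbib}
\setcitestyle{authoryear,round,aysep={}}

\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\cov}{\operatorname{Cov}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\wass}{d_{\mathcal W}}
\newcommand{\wto}{\Rightarrow}
\newcommand{\sumin}{\sum_{i=1}^n}
\newcommand{\avgin}{\frac1n\sumin}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{Central limit theorems for randomized experiments\\ under interference with limited feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

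\begin{document}
\maketitle

\begin{abstract}
We study the difference-in-means estimator in Bernoulli experiments whose outcomes are bounded, but otherwise arbitrary, functions of the treatments of neighbors in a directed network. When the standard error has the usual order $n^{-1/2}$, no bound on the degree alone can guarantee normality beyond degree $\sqrt n$. We show that limiting feedback removes this barrier. Suppose that each treatment reaches at most $k$ units, and that the units can be divided into $q$ groups none of which contains a directed cycle. Then, in this regime, the estimator is asymptotically normal around the assignment-conditional average treatment effect whenever $kq\log^{18}n=o(n)$. The product $kq$ is optimal up to the logarithmic factor, and for bounded $q$ the degree may be nearly linear in $n$. For bounded $q$ we also determine, up to logarithmic factors, the networks on which Neyman's unadjusted confidence intervals cover this effect for all nondegenerate outcomes: the average degree and the number of disjoint reciprocal pairs must both be small compared with $n$. The proofs rest on a general theorem, which turns Hoeffding's inequality for local sub-sums into a normal approximation for the whole sum.
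\end{abstract}

\section{Introduction}

Most randomized experiments are analyzed with a difference in means, Neyman's standard error and a normal quantile, even when the treatment of one unit plausibly affects the outcomes of others. \citet{savje2021} showed that the point estimate remains consistent for an average direct effect under quite general interference. \citet{chin2018} took up the next question, namely when the normal approximation and the resulting intervals also survive.

The available answers are of two kinds. The first restricts the strength or the form of the spillovers. \citet{leung2022} requires them to decay with network distance. \citet{li2022} and \citet{park2026} allow dense networks, but assume anonymous interference, under which an outcome depends on the neighbors only through the fraction treated. The second kind allows arbitrary outcome functions and restricts the degree $d$ of the dependency graph. When the standard error is of order $n^{-1/2}$, \citet{chin2018} obtains normality for $d=o(n^{1/4})$ by Stein's method. For bounded outcomes, the cumulant criterion of \citet{janson1988}, recently applied to interference by \citet{wang2026}, allows $d\le n^{1/2-\epsilon}$. Berry--Esseen bounds for dependency graphs continue to be refined \citep{janisch2024,cai2026,janisch2026}. However, no theorem stated in terms of the degree alone can get past $\sqrt n$, because a single group of $\sqrt n$ mutually interfering units can then dominate the estimator.

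That example uses a great deal of feedback, since every member of the group affects every other. Many networks of large degree have very little. If users arrive in sequence and affect only those who come later, there are no feedback loops at all. In a two-sided market, every loop may have to pass through both a buyer and a seller. We measure feedback by the smallest number $q$ of groups into which the units can be divided so that no group contains a directed cycle. The two examples have $q=1$ and $q\le2$. The case $q=1$ has the martingale structure familiar from time series experiments \citep{bojinov2019}, but that structure is lost as soon as $q=2$.

This paper makes three contributions. All concern Bernoulli designs, bounded outcomes, and the average direct effect at the realized assignment of the other units.

First, we prove a normal approximation for every directed network and all outcome functions on it (Theorem~\ref{thm:feedback}). If each treatment reaches at most $k$ units and the linearized standard error is $\sigma/n$, then the standardized estimator is within Wasserstein distance
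\[
C\,\frac{\sqrt{kq}}{\sigma}\,\log^9 n
\]
of a standard Gaussian. For bounded $q$ and $\sigma^2$ of order $n$, this allows $k=o(n/\log^{18}n)$, and the dependency graph may be complete. For every $q$, normality can fail when $kq$ is of order $\sigma^2$.

Second, we describe when interference may be ignored in the analysis (Theorem~\ref{thm:coverage} and Proposition~\ref{prop:converse}). Let $\bar k$ be the average number of units reached by a treatment, and let $\nu$ be the largest number of disjoint pairs of units that affect each other. For bounded $q$, Neyman's intervals are asymptotically valid at all levels and for all nondegenerate outcomes if $\bar k+\nu=o(n/\log^{18}n)$, and only if $\bar k+\nu=o(n)$. Since the condition involves the average degree, some units may affect the entire population.

Third, we show that the more obvious ways of limiting feedback are not enough (Proposition~\ref{prop:poisson}). There are networks of degree below $\sqrt n$, with no large group of mutually interfering units, on which Neyman's variance estimator is asymptotically exact and yet the $t$-statistic has a centered Poisson limit.

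The main tool is a central limit theorem for sums of functions of independent Bernoulli variables (Theorem~\ref{thm:general}). It assumes only that the terms involving any given set of variables obey Hoeffding's inequality. Tail bounds of this type are well studied \citep{janson2004,gavinsky2015}, but to our knowledge they were not known to imply normality. The proof draws on several earlier ideas. We reveal the treatments in random order and follow the remaining variance, as in the localization methods of \citet{eldan2020} and \citet{chen2022}, and compare with a Gaussian in the manner of \citet{bolthausen1982}. The new step shows that the remaining variance is insensitive to the treatment probabilities. It combines the observation of \citet{glaeser1963} that a nonnegative function of small curvature has a small slope with a random hitting set argument of the kind used by \citet{haussler1987}. Analyticity and positivity also drive the quantitative Marcinkiewicz theorems of \citet{michelen2019} and \citet{dinh2021}. Those results assume a zero-free region for the generating function, which we do not.

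Section~\ref{sec:setup} fixes notation. Section~\ref{sec:general} states the general theorem and Section~\ref{sec:feedback} applies it to experiments. Section~\ref{sec:variance} treats confidence intervals, Section~\ref{sec:examples} gives counterexamples, and Section~\ref{sec:discussion} discusses limitations. All proofs are in the appendix.

\section{Setup}
\label{sec:setup}

There are $n\ge3$ units, indexed by $[n]=\{1,\dots,n\}$, with treatments $W=(W_1,\dots,W_n)\in\{0,1\}^n$ and fixed potential outcomes $Y_i(w)$. The interference network is a directed graph on $[n]$ without loops. An arc $j\to i$ means that the treatment of $j$ is allowed to affect the outcome of $i$, and we put $\cN_i=\{j:j\to i\}$. The analyst need not observe the network. Limits refer to a sequence of such populations with $n\to\infty$.

\begin{assumption}[Bernoulli design]
\label{asm:design}
The $W_i$ are independent with $\P(W_i=1)=\pi$, for a fixed $\pi\in(0,1)$.
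\end{assumption}

\begin{assumption}[Bounded outcomes on the network]
\label{asm:outcomes}
For every $i$, $|Y_i(w)|\le1$, and $Y_i(w)$ depends only on $w_i$ and $(w_j)_{j\in\cN_i}$.
\end{assumption}

Write $Y_i=Y_i(W)$ for the observed outcome. Let $Y_i^{(1)}$ and $Y_i^{(0)}$ be the outcomes obtained by setting $W_i$ to one and to zero while keeping the other treatments as realized, and let $\bar Y^{(1)}$ and $\bar Y^{(0)}$ be their averages over all units. Our target is the assignment-conditional average treatment effect of \citet{savje2021},
\[
\tau(W)=\bar Y^{(1)}-\bar Y^{(0)}.
\]
Its mean $\tau=\E[\tau(W)]$ is the expected average treatment effect. The two coincide if no unit's direct effect depends on the treatments of others, however strong the spillovers are.

Let $N_1$ and $N_0$ be the sizes of the treated and control groups, $\bar Y_1$ and $\bar Y_0$ their mean outcomes, and $\hat s_1^2$ and $\hat s_0^2$ their sample variances. The difference-in-means estimator and Neyman's variance estimator are
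\[
\hat\tau=\bar Y_1-\bar Y_0,\qquad \hat V=\frac{\hat s_1^2}{N_1}+\frac{\hat s_0^2}{N_0}.
\]
Both are set to zero if either group has fewer than two units.

\begin{definition}
The \emph{reach} of unit $j$ is $k_j=1+|\{i:j\to i\}|$. We write $k=\max_jk_j$ and $\bar k=n^{-1}\sum_jk_j$. A pair $\{i,j\}$ is \emph{reciprocal} if $i\to j$ and $j\to i$, and $\nu$ is the largest number of disjoint reciprocal pairs. The \emph{feedback index} $q$ is the smallest number of groups in a partition of $[n]$ such that no group contains a directed cycle. A reciprocal pair counts as a cycle.
\end{definition}

In graph theory $q$ is called the dichromatic number \citep{neumann1982}. For an undirected network, in which every arc is reciprocated, it is the chromatic number. We always have $q\le k$. Indeed, color the units one at a time, giving each a color not used by its previously colored out-neighbors; then the last unit colored on any cycle differs in color from its successor. In the same way $q\le1+\max_i|\cN_i|$. In the dependency graph of \citet{chin2018}, the $k_j$ units reached by $j$ form a clique, so that graph has maximal degree at least $k-1$.

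Throughout, $Z$ is a standard Gaussian variable and $C$ is a constant that depends only on $\pi$ and may change from line to line. The Wasserstein distance $\wass(U,U')$ is the supremum of $|\E f(U)-\E f(U')|$ over $1$-Lipschitz functions $f$.

\section{A central limit theorem for sub-Gaussian local sums}
\label{sec:general}

Let $X_1,\dots,X_n$ have mean zero, where $X_i$ is a function of the treatments in a set $B_i\subset[n]$. For a set $I$ of summands and a set $J$ of treatments, define
\[
S_I=\sum_{i\in I}X_i,\qquad O(J)=\{i:B_i\cap J\ne\emptyset\}.
\]
Thus $O(J)$ collects the summands that involve some treatment in $J$. Let $S=S_{[n]}$ and $\sigma^2=\var(S)$.

\begin{theorem}
\label{thm:general}
Let Assumption~\ref{asm:design} hold. Suppose that, for some $\beta>0$, we have $|X_i|\le\beta$ for all $i$ and
\begin{equation}
\label{eqn:hoeffding}
\E\exp(\lambda S_I)\le\exp\big(\lambda^2\beta^2|J|/2\big)\qquad\text{for all }\lambda\in\R,\ J\subset[n]\text{ and }I\subset O(J).
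\end{equation}
Then
\[
\wass(S,\sigma Z)\le C\beta\log^9n.
\]
\end{theorem}

The theorem places no direct limit on the sizes of the sets $B_i$, on their overlaps, or on the number of sets containing a given treatment. It also makes no assumption on $\sigma$. Its advantage over dependency graph bounds is that it can use cancellation among the terms that share a treatment. If there are $k$ such terms of unit size, dependency graph bounds treat their sum as being of size $k$, whereas $\beta$ can be of order $\sqrt k$.

The idea of the proof is as follows. When the treatments are revealed one at a time, the conditional mean of $S$ is a martingale with small jumps. It can fail to be Gaussian only if the remaining variance fluctuates, and these fluctuations are governed by the gradient of $\var(S)$ with respect to the treatment probabilities. Suppose that this gradient were large. We could then move the probabilities against it and, unless the variance curved upward, make the variance negative. Condition~\eqref{eqn:hoeffding} limits the curvature. The summands that are strongly affected by such a move all belong to $O(J)$ for a small set $J$, so their total is small. The other summands respond slowly, because the treatments on which they depend have hardly moved.

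\section{A central limit theorem for limited feedback}
\label{sec:feedback}

To apply Theorem~\ref{thm:general} to the estimator, define
\begin{equation}
\label{eqn:summands}
\xi_i=\frac{W_i-\pi}{\pi(1-\pi)},\qquad a_i=(1-\pi)Y_i^{(1)}+\pi Y_i^{(0)},\qquad \mu=\avgin\E a_i,\qquad X_i=\xi_i(a_i-\mu).
\end{equation}
The sum $S=\sum_iX_i$ is the linearization of $n(\hat\tau-\tau(W))$. From now on $\sigma^2$ denotes its variance. The factor $a_i$ does not depend on $W_i$, and the next lemma shows how much cancellation this produces.

\begin{lemma}
\label{lem:moments}
Let Assumption~\ref{asm:design} hold, let $b_i$ be any function of $(W_j)_{j\in\cN_i}$, and let $I\subset[n]$.
\begin{enumerate}[(a)]
\item If $i\ne j$ and $\{i,j\}$ is not reciprocal, then $\E[\xi_ib_i\,\xi_jb_j]=0$.
\item $\E\big(\sum_{i\in I}\xi_ib_i\big)^2\le q\sum_{i\in I}\E(\xi_ib_i)^2$.
\item If $|b_i|\le2$ for all $i$, then $\E\exp\big(\lambda\sum_{i\in I}\xi_ib_i\big)\le\exp(Cq|I|\lambda^2)$ for all $\lambda\in\R$.
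\end{enumerate}
\end{lemma}

With $B_i=\{i\}\cup\cN_i$ we have $|O(J)|\le k|J|$. Part (c) therefore gives \eqref{eqn:hoeffding} with $\beta=C\sqrt{kq}$, which leads to the main result.

\begin{theorem}
\label{thm:feedback}
Under Assumptions~\ref{asm:design} and~\ref{asm:outcomes},
\[
\wass\big(n(\hat\tau-\tau(W)),\,\sigma Z\big)\le C\sqrt{kq}\,\log^9n.
\]
In particular, if $kq\log^{18}n=o(\sigma^2)$, then $n(\hat\tau-\tau(W))/\sigma\wto N(0,1)$.
\end{theorem}

Consider a market in which each buyer may be affected by sellers and by earlier buyers, and each seller may be affected by buyers and by earlier sellers. Then $q\le2$. If $\sigma^2$ is of order $n$, the estimator is asymptotically normal even when every treatment reaches $n^{0.99}$ participants. The responses may involve thresholds, the identities of the treated neighbors, and interactions of any order.

By Lemma~\ref{lem:moments}(a), the variance splits as
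\begin{equation}
\label{eqn:decomposition}
\sigma^2=\sumin\E X_i^2+2\sum_{\{i,j\}\text{ reciprocal}}\E[X_iX_j].
\end{equation}
The first term has the form of the no-interference variance. The second is absent from the variance formula in Theorem~2 of \citet{chin2018}, whose derivation treats $W$ as independent of the variables $Y_i^{(1)}$ and $Y_i^{(0)}$. It cannot be dropped. If the units are paired and each outcome equals the partner's treatment, then $\tau(W)=0$ and the two terms in \eqref{eqn:decomposition} are equal. Related terms appear in the variance calculations of \citet{savje2021}.

\section{Variance estimation}
\label{sec:variance}

Equation~\eqref{eqn:decomposition} suggests that $\hat V$ needs no correction when reciprocal pairs are rare. For coverage we can also replace the maximal reach by the average reach. A few very influential units can turn the limit into a mixture of Gaussians, but $\hat V$ adapts to their realized treatments.

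\begin{assumption}[Nondegeneracy]
\label{asm:nondegenerate}
There is a constant $c>0$ such that $\P(n\hat V\ge c)\to1$.
\end{assumption}

Let $z_{\alpha/2}$ be the upper $\alpha/2$ Gaussian quantile. We say that the intervals with inflation factor $\gamma$ are \emph{valid} if
\[
\liminf_{n\to\infty}\P\Big(|\hat\tau-\tau(W)|\le z_{\alpha/2}\sqrt{\gamma\hat V}\Big)\ge1-\alpha\qquad\text{for every }\alpha\in(0,1).
\]
Neyman's intervals are those with $\gamma=1$.

\begin{theorem}
\label{thm:coverage}
Let Assumptions~\ref{asm:design}--\ref{asm:nondegenerate} hold.
\begin{enumerate}[(a)]
\item If $q\,(\bar k\log^{18}n+\nu)=o(n)$, then Neyman's intervals are valid.
\item If $\bar k\log^{18}n=o(n)$, then the intervals with $\gamma=q$ are valid.
\end{enumerate}
\end{theorem}

In the market above, it is thus enough to multiply the usual standard error by $\sqrt2$, without knowing who interacts with whom. Part (a) has a converse, which holds for every sequence of networks.

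\begin{proposition}
\label{prop:converse}
Let Assumption~\ref{asm:design} hold, and take any sequence of networks with $\limsup(\bar k+\nu)/n>0$. There are potential outcomes satisfying Assumptions~\ref{asm:outcomes} and~\ref{asm:nondegenerate}, with $\tau(W)=0$, for which Neyman's intervals are not valid.
\end{proposition}

When $q$ is bounded by a power of $\log n$, the sufficient condition and the necessary condition differ only by a power of $\log n$.

\section{Counterexamples}
\label{sec:examples}

Our first example shows that the product $kq$ in Theorem~\ref{thm:feedback} has the right order, whatever the relative sizes of $k$ and $q$.

\begin{proposition}
\label{prop:sharp}
Let $\pi=1/2$ and $q\ge1$, and let $k=bq+1\le n$ for an even integer $b\ge2$. There is a network with maximal reach $k$ and feedback index $q$, together with outcomes satisfying Assumption~\ref{asm:outcomes}, for which
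\[
\sigma^2=2q(k-1)\qquad\text{and}\qquad\P\big(\hat\tau=\tau(W)\big)\ge1/2.
\]
\end{proposition}

This example is built from groups of $q$ units in which all pairs are reciprocal. One might hope to replace $q$ in Theorem~\ref{thm:feedback} by the size of the largest such group, or by the actual variance inflation $\sigma^2/\sum_i\E X_i^2$. The next example rules out both. It adapts the Hamming code strategy for hat guessing games \citep{lenstra2002}.

\begin{proposition}
\label{prop:poisson}
Let $\pi=1/2$. Along a sequence $n\to\infty$ there are networks and outcomes satisfying Assumptions~\ref{asm:outcomes} and~\ref{asm:nondegenerate} with the following properties.
\begin{enumerate}[(a)]
\item $k<\sqrt n$, and any set of units in which all pairs are reciprocal has at most $(\log_2n)^2$ members.
\item $\sigma^2/n$ and $n^{-1}\sum_i\E X_i^2$ tend to $4$, and $n\hat V\to4$ in probability.
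\item $(\hat\tau-\tau(W))/\hat V^{1/2}\wto P-1$, where $P$ is Poisson with mean one.
\end{enumerate}
\end{proposition}

Here the standard error is asymptotically correct, but the nominal $95\%$ interval has limiting coverage $\P(P\le2)\approx0.92$.

\section{Discussion}
\label{sec:discussion}

Up to logarithmic factors, normality for all bounded outcome functions is guaranteed by the product of two features of the network: how far a treatment reaches and how much feedback there is. When feedback is limited, standard analyses tolerate far denser interference than dependency graph arguments suggest.

The results have several limitations. They center the estimator at $\tau(W)$. Normality carries over to the expected effect $\tau$ when $n^2\var(\tau(W))=o(\sigma^2)$, but not in general. For instance, if $Y_i=W_iW_1$ for $\sqrt n$ units $i\neq1$, then $q=1$ and $\tau(W)$ has a two-point fluctuation of order $n^{-1/2}$. Next, networks in which $q$ is comparable to $k$ remain subject to the $\sqrt n$ threshold, as Proposition~\ref{prop:sharp} shows they must in the worst case. We have also treated only Bernoulli designs.

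We have not tried to minimize the power of $\log n$, which makes the bound uninformative at realistic sample sizes, and we do not know whether any logarithm is needed. We also do not know whether every network with no reciprocal pairs and $k=o(n)$ gives a Gaussian limit when $\sigma^2$ is of order $n$. Such networks can have a large feedback index.

\appendix

\section{Proof of Theorem~\ref{thm:general}}

\subsection{Notation}

By rescaling we take $\beta=1$. Put $L=\log n>1$ and $\eta=\min(\pi,1-\pi)$. For a vector $\theta$, $|\theta|$ is its Euclidean norm and $\theta_B$ is its restriction to $B$.

For $f:\{0,1\}^n\to\R$ and $p\in\mathbb C^n$, define the polynomials
\[
\E_pf=\sum_{w}f(w)\prod_{v=1}^np_v^{w_v}(1-p_v)^{1-w_v},\qquad\var_pf=\E_p[f^2]-(\E_pf)^2.
\]
They depend only on those $p_v$ for which $f$ depends on $w_v$. For $p\in[0,1]^n$ they are the mean and variance under independent treatments with probabilities $p_v$.

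A \emph{state} is a vector $p$ with all coordinates in $\{0,1\}\cup[\eta/2,1-\eta/2]$. Its \emph{free} coordinates are those not in $\{0,1\}$, and $\nabla$ denotes the gradient in the free coordinates. A \emph{direction} at $p$ is a real unit vector supported on the free coordinates.

Let $p$ be a state and let $\vartheta\in\mathbb C^n$ be supported on its free coordinates. Then $\E_{p+\vartheta}f=\E_p[f\Lambda]$, where
\[
\Lambda=\prod_{v\text{ free}}\Big(1+\vartheta_v\frac{W_v-p_v}{p_v(1-p_v)}\Big),\qquad
\E_p|\Lambda|^2=\prod_{v\text{ free}}\Big(1+\frac{|\vartheta_v|^2}{p_v(1-p_v)}\Big).
\]
The Cauchy--Schwarz inequality gives
\begin{equation}
\label{eqn:tilt}
|\E_{p+\vartheta}f|\le e^{C|\vartheta|^2}\big(\E_p[f^2]\big)^{1/2}.
\end{equation}

Finally, for $r\ge1$, a \emph{ring of size $r$} is a set of summands of the form $O(J)\setminus O(J')$ with $|J|,|J'|\le r$.

\subsection{Lemmas}

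The first lemma controls all rings at once. It is the only place where \eqref{eqn:hoeffding} is used.

\begin{lemma}
\label{lem:envelope}
There is a function $H\ge0$ on $\{0,1\}^n$ with $\E e^H\le80$ such that, for all rings $I$ and $I'$ of sizes $r$ and $r'$,
\[
S_{I\cap I'}^2\le4\min(r,r')\big(H+2(r+r')L\big)\qquad\text{at every point of }\{0,1\}^n.
\]
\end{lemma}

\begin{proof}
Let $J\ne\emptyset$ and $I\subset O(J)$. With $Z$ independent of $W$, condition \eqref{eqn:hoeffding} gives
\[
\E\exp\Big(\frac{S_I^2}{4|J|}\Big)=\E\exp\Big(\frac{ZS_I}{\sqrt{2|J|}}\Big)\le\E e^{Z^2/4}=\sqrt2.
\]
Define
\[
e^H=1+\sum_{J_1\ne\emptyset,\,J_2,\,J_3,\,J_4}n^{-|J_1|-|J_2|-|J_3|-|J_4|}\exp\Big(\frac{S_{I(J_1,\dots,J_4)}^2}{4|J_1|}\Big),
\]
where $I(J_1,\dots,J_4)=(O(J_1)\setminus O(J_2))\cap(O(J_3)\setminus O(J_4))$. Since $\sum_Jn^{-|J|}=(1+1/n)^n\le e$, we have $\E e^H\le1+\sqrt2e^4\le80$. Each term of the sum is at most $e^H$. This gives the claim when $(J_1,J_2)$ represents the ring of smaller size. If $J_1=\emptyset$, that ring is empty and the claim is trivial.
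\end{proof}

For $p\in[0,1]^n$ and $a>0$, let $h_a(p)=a^{-1}\log\E_pe^{aH}$. By Jensen's inequality, $0\le\E_pH\le h_a(p)$. Apply \eqref{eqn:tilt} to $f=e^{aH/2}$. Whenever $p+\vartheta\in[0,1]^n$, this gives
\begin{equation}
\label{eqn:h}
h_{a/2}(p+\vartheta)\le h_a(p)+C|\vartheta|^2,\qquad a\in\{1/2,1\}.
\end{equation}

The next lemma sorts the summands by their sensitivity to a given direction. Let $j_*=\lceil\log_4n\rceil$, so that $1\le j_*\le CL$.

\begin{lemma}
\label{lem:peeling}
For every unit vector $\theta\in\R^n$ there are sets $\emptyset=J_0\subset J_1\subset\dots\subset J_{j_*}=[n]$ such that $|J_j|\le4^{j+1}L$ and
\[
|\theta_{B_i}|\le2^{-j}\qquad\text{for all }i\notin O(J_j).
\]
\end{lemma}

\begin{proof}
The cases $j=0$ and $j=j_*$ are immediate. For $0<j<j_*$, draw $\lceil2\cdot4^jL\rceil\le3\cdot4^jL$ independent coordinates from the distribution $(\theta_v^2)_v$. A set $B_i$ with $|\theta_{B_i}|^2>4^{-j}$ is missed with probability at most $n^{-2}$. Hence some sample meets all such sets. Let $J_j$ be the union of this sample and $J_{j-1}$.
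\end{proof}

Given a state $p$ and a direction $\theta$, we always take $J_j$ from Lemma~\ref{lem:peeling}. We put $T_j=\eta2^j/4$, and let $\theta^{(j)}$ be $\theta$ with every coordinate exceeding $2^{-j}$ in absolute value replaced by zero. If $I$ is disjoint from $O(J_j)$, then $S_I$ does not depend on those coordinates. Hence $\E_{p+s\theta}S_I$ and $\var_{p+s\theta}S_I$ are unchanged when $\theta$ is replaced by $\theta^{(j)}$. For real $|s|\le T_j$, the coordinates of $s\theta^{(j)}$ are at most $\eta/4$ in absolute value. These two polynomials are then a true mean and a true variance under $p+s\theta^{(j)}\in[0,1]^n$.

\begin{lemma}
\label{lem:derivatives}
Let $p$ be a state, $\theta$ a direction, and $I,I'$ sets disjoint from $O(J_j)$. Let $g(s)$ be either $\E_{p+s\theta}S_I$ or $\var_{p+s\theta}S_I-\var_{p+s\theta}S_{I'}$. If $a\ge1$ and $|g|\le a$ on $[-T_j,T_j]$, then
\[
|g'|\le CLa/T_j\quad\text{and}\quad|g''|\le CL^2a/T_j^2\qquad\text{on }[-T_j/2,T_j/2].
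\]
\end{lemma}

\begin{proof}
Let $i,l\notin O(J_j)$, and let $s$ be complex with $|s|\le8T_j$. Then $|s\theta_{B_i\cup B_l}|\le C$, so \eqref{eqn:tilt} bounds $|\E_{p+s\theta}X_i|$ and $|\E_{p+s\theta}[X_iX_l]|$ by $C$. Thus $\tilde g(z)=g(T_jz)$ satisfies $|\tilde g|\le Cn^2$ on the disc $|z|\le8$, and its $m$th Taylor coefficient is at most $Cn^28^{-m}$ in absolute value.

Consequently there is a Taylor polynomial $P$ of degree $D\le CL$ with $|\tilde g-P|\le1$ on $|z|\le2$. By Cauchy's estimates, the first two derivatives of $\tilde g-P$ are at most $C$ on $[-1/2,1/2]$. Also $|P|\le2a$ on $[-1,1]$. Bernstein's inequality states that $|P'(x)|\le D(1-x^2)^{-1/2}\max_{[-1,1]}|P|$. It gives $|P'|\le CDa$ on $[-3/4,3/4]$. Applying it again, to $P'$ on that interval, gives $|P''|\le CD^2a$ on $[-1/2,1/2]$.
\end{proof}

Lemma~\ref{lem:envelope} bounds the variance of a ring of size $r$ by roughly $r^2$. The next lemma improves this to roughly $r$.

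\begin{lemma}
\label{lem:ring}
For every state $p$ and every ring $I$ of size $r$,
\[
\var_pS_I\le CL^6\big(h_{1/2}(p)+rL^2\big).
\]
\end{lemma}

\begin{proof}
We may assume that $r\le n$. We first show that, at every state,
\begin{equation}
\label{eqn:ring-gradient}
|\nabla\E_pS_I|^2\le CL^5\big(h_{1/2}(p)+rL^2\big).
\end{equation}
Fix a direction $\theta$, and let $j_1\le j_*$ be the least $j\ge0$ with $4^j\ge r$. Partition $I$ into the sets
\[
I_j=I\cap\big(O(J_{j+1})\setminus O(J_j)\big)\quad(0\le j<j_1),\qquad I_{j_1}=I\setminus O(J_{j_1}).
\]
For $j<j_1$, the set $I_j$ is the intersection of $I$ with a ring of size $C4^jL$. The set $I_{j_1}$ is itself a ring of size $C4^{j_1}L$. Since $4^{j_1}\le4r$, Lemma~\ref{lem:envelope} gives $S_{I_j}^2\le C4^jL(H+rL^2)$ for all $j\le j_1$.

For $|s|\le T_j$, inequality \eqref{eqn:h} gives $\E_{p+s\theta^{(j)}}H\le h_{1/2}(p)+Cr$. As $I_j$ is disjoint from $O(J_j)$, it follows that
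\[
|\E_{p+s\theta}S_{I_j}|\le C2^jL^{1/2}\big(h_{1/2}(p)+rL^2\big)^{1/2}\qquad(|s|\le T_j).
\]
By Lemma~\ref{lem:derivatives}, the derivative at $s=0$ is at most $CL^{3/2}(h_{1/2}(p)+rL^2)^{1/2}$ in absolute value. Summing over the at most $CL$ values of $j$ and maximizing over $\theta$ proves \eqref{eqn:ring-gradient}.

Now let $p$ have $m$ free coordinates. Draw the treatments from $p$ and reveal the free ones in uniformly random order. Let $p^t$ be the state obtained from $p$ by substituting the first $t$ revealed values. For every $f$, the sequence $\E_{p^t}f$ is a martingale ending at $f(W)$. Revealing $v$ changes it by $(W_v-p_v)\,\partial_v\E_{p^t}f$. Therefore
\[
\var_pS_I\le\sum_{t=0}^{m-1}\frac1{m-t}\,\E|\nabla\E_{p^t}S_I|^2.
\]
Jensen's inequality gives $\E h_{1/2}(p^t)\le h_{1/2}(p)$, and $\sum_t(m-t)^{-1}\le CL$. The claim now follows from \eqref{eqn:ring-gradient}.
\end{proof}

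Call $p$ \emph{good} if $p\in\{0,\pi,1\}^n$ and $h_1(p)\le3L$. The following lemma is the main step.

\begin{lemma}
\label{lem:key}
If $p$ is good and $Q=\var_pS$, then
\[
|\nabla\var_pS|\le CL^{15/2}\big(\sqrt Q+L^{15/2}\big).
\]
\end{lemma}

\begin{proof}
Fix a direction $\theta$ and put
\[
\Psi_j(s)=\var_{p+s\theta}S_{[n]\setminus O(J_j)},\qquad K_j=\max_{|s|\le T_j/2}|\Psi_j''(s)|^{1/2}.
\]
We must bound $|\Psi_0'(0)|$. Note that $\Psi_j\ge0$ on $[-T_j,T_j]$. Also $\Psi_{j_*}=0$, because a summand with $B_i=\emptyset$ is zero.

\emph{Step 1: consecutive levels.}
Let $j<j_*$ and $|s|\le T_j$. Then $p+s\theta^{(j)}$ is a state, and $h_{1/2}(p+s\theta^{(j)})\le3L+C4^j$ by \eqref{eqn:h}. Both $\Psi_j(s)$ and $\Psi_{j+1}(s)$ are variances under this state, of sums that differ by a ring of size $4^{j+2}L$. Lemma~\ref{lem:ring} and the triangle inequality for standard deviations give
\begin{equation}
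\label{eqn:levels}
\Big|\sqrt{\Psi_j(s)}-\sqrt{\Psi_{j+1}(s)}\Big|\le bT_j\qquad(|s|\le T_j),
\end{equation}
where $b=CL^{9/2}$. We take this constant large enough that $bT_0\ge1$. It follows that
\begin{equation}
\label{eqn:difference}
|\Psi_j(s)-\Psi_{j+1}(s)|\le bT_j\Big(2\sqrt{\Psi_{j+1}(s)}+bT_j\Big)\qquad(|s|\le T_j).
\end{equation}
Summing \eqref{eqn:levels} at $s=0$ gives $\sqrt{\Psi_j(0)}\le\sqrt Q+bT_j$ for all $j\le j_*$. Since $T_j=T_{j+1}/2$, nonnegativity and Taylor's theorem give, for $|s|\le T_j$,
\[
\Psi_{j+1}(s)\le\Psi_{j+1}(s)+\Psi_{j+1}(-s)\le2\Psi_{j+1}(0)+K_{j+1}^2T_j^2.
\]
Hence
\begin{equation}
\label{eqn:size}
\sqrt{\Psi_{j+1}(s)}\le C\big(\sqrt Q+bT_j+K_{j+1}T_j\big)\qquad(|s|\le T_j).
\end{equation}

\emph{Step 2: the curvature of the insensitive part.}
Put $\Gamma=L^3b$. Let $j_0$ be the least $j<j_*$ with $\Gamma T_j\ge\sqrt Q$, or $j_0=j_*$ if there is none. For $j_0\le j<j_*$, inequalities \eqref{eqn:difference} and \eqref{eqn:size} give $|\Psi_j-\Psi_{j+1}|\le CbT_j^2(\Gamma+K_{j+1})$ on $[-T_j,T_j]$. By Lemma~\ref{lem:derivatives},
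\[
K_j^2\le K_{j+1}^2+CL^2b(\Gamma+K_{j+1}).
\]
Let $K=\max_{j_0\le j\le j_*}K_j$. Summing downward from $K_{j_*}=0$ over at most $CL$ levels gives $K^2\le C\Gamma(\Gamma+K)$. Therefore $K\le C\Gamma$.

\emph{Step 3: the slope of the insensitive part.}
If $j_0=j_*$, then $\Psi_{j_0}'(0)=0$. Otherwise write $T=T_{j_0}$. Then $\sqrt{\Psi_{j_0}(0)}\le2\Gamma T$. Since $\Psi_{j_0}(\pm T/2)\ge0$, Taylor's theorem gives
\[
|\Psi_{j_0}'(0)|\le\frac{2\Psi_{j_0}(0)}{T}+\frac{K^2T}4\le C\Gamma^2T.
\]
If $j_0=0$ then $T\le1$, and if $j_0>0$ then $\Gamma T<2\sqrt Q$ by minimality. In all cases $|\Psi_{j_0}'(0)|\le C\Gamma(\sqrt Q+\Gamma)$.

\emph{Step 4: the sensitive part.}
Suppose that $j_0>0$, so that $1\le\Gamma T_{j_0-1}<\sqrt Q$. By \eqref{eqn:size} and Step 2, $\sqrt{\Psi_{j_0}}\le C\sqrt Q$ on $[-T_{j_0-1},T_{j_0-1}]$. For $j<j_0$ and $|s|\le T_j$, summing \eqref{eqn:levels} then gives
\[
\sqrt{\Psi_{j+1}(s)}\le\sqrt{\Psi_{j_0}(s)}+bT_{j_0}\le C\sqrt Q.
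\]
By \eqref{eqn:difference}, $|\Psi_j-\Psi_{j+1}|\le CbT_j\sqrt Q$ on $[-T_j,T_j]$. Lemma~\ref{lem:derivatives} gives $|\Psi_j'(0)-\Psi_{j+1}'(0)|\le CLb\sqrt Q$. Summing over $j<j_0$,
\[
|\Psi_0'(0)-\Psi_{j_0}'(0)|\le CL^2b\sqrt Q.
\]
Together with Step 3, this shows that $|\Psi_0'(0)|\le C\Gamma(\sqrt Q+\Gamma)$ in every direction, where $\Gamma=CL^{15/2}$.
\end{proof}

\subsection{Proof of main theorem}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Reveal the treatments in a uniformly random order that is independent of $W$. Let $p^t\in\{0,\pi,1\}^n$ be the state after $t$ steps, and let $\E^t$ denote expectation given the first $t$ steps. Put
\[
M_t=\E_{p^t}S,\qquad Q_t=\var_{p^t}S,\qquad x_t=M_{t+1}-M_t,\qquad y_t=Q_{t+1}-Q_t.
\]
Then $(M_0,Q_0)=(0,\sigma^2)$ and $(M_n,Q_n)=(S,0)$. By the laws of total expectation and total variance,
\begin{equation}
\label{eqn:drift}
\E^tx_t=0,\qquad\E^t[x_t^2+y_t]=0.
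\end{equation}
Since $\E e^{h_1(p^t)}=\E e^H\le80$, the state $p^t$ fails to be good with probability at most $80n^{-3}$.

\emph{Increments at a good state.}
Let $p=p^t$ be good and let $v$ be free. Write $\delta_v=\partial_v\E_pS$, and let $Q^{v,1}$ and $Q^{v,0}$ be the variances of $S$ after $p_v$ is set to one and to zero. Lemma~\ref{lem:envelope} gives $\E_p[S_{O(\{v\})}^2]\le CL$. The same bound holds, with a larger constant, after conditioning on either value of $W_v$. The remainder $S-S_{O(\{v\})}$ does not depend on $W_v$. Hence
\[
|\delta_v|\le C\sqrt L,\qquad\big|\sqrt{Q^{v,w}}-\sqrt{Q_t}\big|\le C\sqrt L\quad(w=0,1).
\]
As a function of $p_v$, the variance of $S$ is $p_vQ^{v,1}+(1-p_v)Q^{v,0}+p_v(1-p_v)\delta_v^2$. This identity and its derivative give
\[
|Q^{v,w}-Q_t|\le|\partial_v\var_pS|+2\delta_v^2.
\]
Moreover, Bessel's inequality gives $\pi(1-\pi)\sum_{v\text{ free}}\delta_v^2\le Q_t$, so that $\sum_{v\text{ free}}\delta_v^4\le CLQ_t$.

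Put $\Gamma=C_0L^{15/2}$ for a large constant $C_0$, and $g_t=Q_t+\Gamma^2$. The next coordinate is uniform among the $n-t$ free ones. By the preceding bounds and Lemma~\ref{lem:key}, at a good state we have
\begin{equation}
\label{eqn:increments}
|x_t|\le\Gamma,\qquad g_{t+1}\ge g_t/3,\qquad\E^ty_t^2\le\frac{C\Gamma^2g_t}{n-t}.
\end{equation}
The middle inequality holds because $Q_t\le2Q_{t+1}+2\Gamma^2$.

\emph{Comparison with a Gaussian.}
Let $f$ be $1$-Lipschitz and put $u(m,g)=\E f(m+\sqrt gZ)$. Then
\[
\partial_gu=\tfrac12\partial_m^2u,\qquad|\partial_m^3u|\le Cg^{-1},\qquad|\partial_m^4u|\le Cg^{-3/2}.
\]
Let $U_t=u(M_t,g_t)$. At a good state, expand first in $g$ and then in $m$, using $g_{t+1}\ge g_t/3$. This gives
\[
U_{t+1}-U_t=x_t\,\partial_mu+\tfrac12(x_t^2+y_t)\,\partial_m^2u+O\Big(\frac{|x_t|^3+|x_ty_t|}{g_t}+\frac{y_t^2}{g_t^{3/2}}\Big),
\]
with derivatives evaluated at $(M_t,g_t)$. The first two terms have conditional mean zero by \eqref{eqn:drift}. Using \eqref{eqn:increments}, $g_t\ge\Gamma^2$ and $|x_ty_t|\le\Gamma x_t^2+y_t^2/\Gamma$, we obtain
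\[
|\E^t[U_{t+1}-U_t]|\le C\Gamma\Big(\frac{\E^tx_t^2}{g_t}+\frac1{n-t}\Big).
\]
At every state, good or not, \eqref{eqn:drift} and the inequality $\log(1+z)\le z$ give
\[
\frac{\E^tx_t^2}{g_t}=-\frac{\E^ty_t}{g_t}\le\E^t[\log g_t-\log g_{t+1}].
\]
These terms telescope, so $\sum_t\E[x_t^2/g_t]\le\log(1+\sigma^2/\Gamma^2)\le CL$.

Since $|S|\le n$, we always have $|U_{t+1}-U_t|\le3n$. The states that are not good therefore contribute at most $n\cdot3n\cdot80n^{-3}\le C$ in total. Thus $|\E U_n-U_0|\le C\Gamma L$. Finally, $|U_n-f(S)|\le\Gamma$ and $|U_0-\E f(\sigma Z)|\le\Gamma$. We conclude that $\wass(S,\sigma Z)\le C\Gamma L\le CL^9$.
\end{proof}

\section{Proofs of Theorems~\ref{thm:feedback} and~\ref{thm:coverage}}

\subsection{Lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:moments}]
For (a), we may assume that $i\notin\cN_j$. Then $b_i\xi_jb_j$ does not depend on $W_i$, and $\E\xi_i=0$.

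For the other parts, partition $I$ into sets $I_1,\dots,I_q$ that contain no directed cycle, and let $D_c=\sum_{i\in I_c}\xi_ib_i$. No $I_c$ contains a reciprocal pair. So (b) follows from (a) and the inequality $(\sum_cD_c)^2\le q\sum_cD_c^2$.

For (c), order $I_c$ so that all arcs inside it point forward, and condition on the treatments outside $I_c$. In this order the terms of $D_c$ are martingale differences bounded by $C$. Hoeffding's lemma gives $\E e^{\lambda D_c}\le e^{C|I_c|\lambda^2}$. As in \citet{janson2004}, H\"older's inequality then gives
\[
\E\exp\Big(\lambda\sum_cD_c\Big)\le\prod_c\big(\E e^{q\lambda D_c}\big)^{1/q}\le e^{Cq|I|\lambda^2}.\qedhere
\]
\end{proof}

We state the linearization conditionally on the treatments $W_R$ of a set $R$ of units, which may be empty. Put $\mu_w=\E[\bar Y^{(w)}\mid W_R]$ for $w=0,1$, and $\mu_R=(1-\pi)\mu_1+\pi\mu_0$.

\begin{lemma}
\label{lem:linear}
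Let Assumptions~\ref{asm:design} and~\ref{asm:outcomes} hold, and suppose that $k_j\le\kappa$ for all $j\notin R$.
\begin{enumerate}[(a)]
\item If $|F_i|\le1$ and $F_i$ depends only on the treatments in $\{i\}\cup\cN_i$, then $\var(n^{-1}\sum_iF_i\mid W_R)\le\kappa/n$.
\item $\E\big|n(\hat\tau-\tau(W))-\sum_i\xi_i(a_i-\mu_R)\big|\le C(\sqrt q+\sqrt\kappa)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), fix $W_R$ and reveal the other treatments in a fixed order. Let $d_j$ denote the martingale difference at treatment $j$. At most $\kappa$ of the variables $d_jF_i$ are nonzero. Hence
\[
\var\Big(\sum_iF_i\Big)=\sum_j\E\Big(\sum_id_jF_i\Big)^2\le\kappa\sum_i\var(F_i)\le\kappa n.
\]

For (b), let $A_w=\sum_i(W_i-\pi)(Y_i^{(w)}-\mu_w)$. Then $\sum_i\xi_i(a_i-\mu_R)=A_1/\pi+A_0/(1-\pi)$. Since $|\mu_w|\le1$, Lemma~\ref{lem:moments}(b) gives $\E A_w^2\le Cqn$. When both groups are nonempty,
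\[
\bar Y_1-\bar Y^{(1)}=\frac{A_1-(N_1-n\pi)(\bar Y^{(1)}-\mu_1)}{N_1},\qquad
\bar Y_0-\bar Y^{(0)}=-\frac{A_0-(N_1-n\pi)(\bar Y^{(0)}-\mu_0)}{N_0}.
\]
On the event that $|N_1-n\pi|\le\eta n/2$ and both groups have at least two units, the error in (b) is therefore at most
\[
C|N_1-n\pi|\sum_{w=0,1}\big(|A_w|/n+|\bar Y^{(w)}-\mu_w|\big).
\]
By Cauchy--Schwarz and (a), this has expectation at most $C(\sqrt q+\sqrt\kappa)$. The complementary event has probability at most $C/n$, and on it the error is at most $Cn$.
\end{proof}

\subsection{Proofs of the theorems}

\begin{proof}[Proof of Theorem~\ref{thm:feedback}]
The summands in \eqref{eqn:summands} have mean zero and are bounded by $C$. With $B_i=\{i\}\cup\cN_i$, every $I\subset O(J)$ has $|I|\le k|J|$. By Lemma~\ref{lem:moments}(c), Theorem~\ref{thm:general} applies with $\beta=C\sqrt{kq}$. Lemma~\ref{lem:linear}(b) with $R=\emptyset$ shows that replacing $S$ by $n(\hat\tau-\tau(W))$ changes the Wasserstein distance by at most $C\sqrt{kq}$.
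\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:coverage}]
Let $\gamma=1$ in case (a) and $\gamma=q$ in case (b). In both cases $q\bar k\log^{18}n=o(\gamma n)$. Choose $\kappa$ such that
\[
\kappa/\bar k\to\infty,\qquad q\kappa\log^{18}n=o(\gamma n).
\]
In particular $\kappa=o(n)$. In case (a), let $R_1$ consist of the $2\nu$ units in a largest family of disjoint reciprocal pairs. Every reciprocal pair then meets $R_1$. In case (b), let $R_1=\emptyset$. Let $R_2=\{j\notin R_1:k_j>\kappa\}$ and $R=R_1\cup R_2$. Then $|R_2|\le n\bar k/\kappa=o(n)$ and $|R|=o(n)$.

By Lemma~\ref{lem:moments}(a) and (b), both $\sum_{i\in R}\xi_ia_i$ and $\sum_{i\in R}\xi_i$ have second moment at most $C(q|R_1|+\gamma|R_2|)=o(\gamma n)$. Lemma~\ref{lem:linear}(b) therefore gives
\begin{equation}
\label{eqn:reduced}
n(\hat\tau-\tau(W))=S'+o_p(\sqrt{\gamma n}),\qquad S'=\sum_{i\notin R}\xi_i(a_i-\mu_R).
\end{equation}
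Given $W_R$, the sum $S'$ involves only treatments of reach at most $\kappa$. Apply Lemma~\ref{lem:moments}(c) and Theorem~\ref{thm:general} conditionally, adding unused treatments and zero summands to keep their number equal to $n$. With $\sigma_R^2=\var(S'\mid W_R)$, the conditional law of $S'/\sqrt{\gamma n}$ is within Wasserstein distance
\[
\epsilon_n=C\sqrt{\kappa q/(\gamma n)}\,\log^9n\to0
\]
of $N(0,\sigma_R^2/(\gamma n))$, for every value of $W_R$.

Next let
\[
s_w^2=\avgin\E\big[(Y_i^{(w)}-\mu_w)^2\mid W_R\big],\qquad\bar v=\frac{s_1^2}{\pi}+\frac{s_0^2}{1-\pi}.
\]
By convexity, $(a_i-\mu_R)^2\le(1-\pi)(Y_i^{(1)}-\mu_1)^2+\pi(Y_i^{(0)}-\mu_0)^2$. Lemma~\ref{lem:moments}(a) in case (a), and Lemma~\ref{lem:moments}(b) in case (b), then give $\sigma_R^2\le\gamma n\bar v$.

By Lemma~\ref{lem:linear}(a), the averages of $W_iY_i$, $W_iY_i^2$, $(1-W_i)Y_i$ and $(1-W_i)Y_i^2$ are within $o_p(1)$ of their conditional means given $W_R$. For $i\notin R$, the treatment $W_i$ is conditionally independent of $(Y_i^{(1)},Y_i^{(0)})$. Since $|R|=o(n)$, it follows that $n\hat V=\bar v+o_p(1)$. By Assumption~\ref{asm:nondegenerate}, $\P(\bar v\ge c/2)\to1$.

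Let $z=z_{\alpha/2}$ and fix a small $\delta>0$. On the event $\bar v\ge c/2$, approximating an indicator by a $\delta^{-1}$-Lipschitz function gives
\[
\P\Big(|S'|/\sqrt{\gamma n}>z\sqrt{\bar v}-\delta\ \Big|\ W_R\Big)\le\P\Big(|Z|>z-2\delta\sqrt{2/c}\Big)+\epsilon_n/\delta.
\]
Combine this with \eqref{eqn:reduced} and $n\hat V=\bar v+o_p(1)$. Letting $n\to\infty$ and then $\delta\to0$ completes the proof.
\end{proof}

\section{Proofs of Propositions~\ref{prop:converse}--\ref{prop:poisson}}

In all the examples $Y_i$ does not depend on $W_i$, so $\tau(W)=0$ and $a_i=Y_i$. Put $\omega_i=(W_i-\pi)/\sqrt{\pi(1-\pi)}$ and $\bar Y=n^{-1}\sum_iY_i$. When both groups have at least two units,
\[
\hat\tau=\frac n{N_1N_0}\sumin(W_i-\pi)(Y_i-\bar Y).
\]
Suppose that $\bar Y=o_p(1)$, $\sum_i\omega_iY_i=O_p(\sqrt n)$, $\sum_i\omega_iY_i^2=o_p(n)$, and $n^{-1}\sum_iY_i^2$ is bounded away from zero with probability tending to one. Then $\pi(1-\pi)\,n\hat V=n^{-1}\sum_iY_i^2+o_p(1)$. Hence Assumption~\ref{asm:nondegenerate} holds, and
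\begin{equation}
\label{eqn:tstat}
\frac{\hat\tau}{\hat V^{1/2}}=T+o_p(1),\qquad T=\frac{\sum_i\omega_iY_i}{(\sum_iY_i^2)^{1/2}}.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:converse}]
For some $\delta>0$ there is a subsequence along which either $\nu\ge\delta n$ or the network has at least $\delta n^2$ arcs. It is enough to work along this subsequence. For other $n$, take $Y_i=(-1)^i$.

Suppose first that $\nu\ge\delta n$. On each of $\nu$ disjoint reciprocal pairs $\{i,j\}$, put $Y_i=W_j-\pi$ and $Y_j=W_i-\pi$. Set all other outcomes to zero. The pairs are independent, so \eqref{eqn:tstat} applies, and
\[
T=\frac{2\sum_{\{i,j\}}\omega_i\omega_j}{\big(\sum_{\{i,j\}}(\omega_i^2+\omega_j^2)\big)^{1/2}}\wto N(0,2).
\]
The intervals undercover at every level.

Suppose next that there are at least $\delta n^2$ arcs. Let $m=\lfloor n/3\rfloor$. By averaging over a random choice, there are disjoint sets $A,A',B$ of size $m$ with at least $\delta m^2$ arcs from $A$ to $B$. Define
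\[
U=\frac1{\sqrt{2m}}\Big(\sum_{j\in A}\omega_j-\sum_{j\in A'}\omega_j\Big),\qquad U_i=\frac1{\sqrt{2m}}\sum_{j\in A\cap\cN_i}\omega_j\quad(i\in B).
\]
Let $Y_i=1$ on $A$, $Y_i=-1$ on $A'$, $Y_i=\epsilon e_i\cos(U_i/2)$ on $B$, and $Y_i=0$ elsewhere. Here $\epsilon\in(0,1)$ is a small constant. The fixed signs $e_i$ are chosen so that $\E\bar Y^2\le1/n$, which holds on average over random signs. The outcomes in $B$ do not depend on the treatments in $B$, so the other conditions for \eqref{eqn:tstat} hold as well.

Let $h=(4m)^{-1}\sum_{i\in B}(1+\cos U_i)\in[0,1/2]$, so that $\sum_iY_i^2=2m(1+\epsilon^2h)$. Averaging over the treatments in $B$ gives
\[
\E T^2=\E\frac{U^2+\epsilon^2h}{1+\epsilon^2h}=1-\epsilon^2\,\E[(U^2-1)h]+O(\epsilon^4),
\]
uniformly in $n$. Put $\rho_i=\var(U_i)=\cov(U,U_i)\in[0,1/2]$. The bivariate central limit theorem and uniform integrability give
\[
\E[(U^2-1)\cos U_i]=-\rho_i^2e^{-\rho_i/2}+o(1),
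\]
uniformly in $i$. The average of $\rho_i$ over $B$ is at least $\delta/2$. Hence $\liminf\E T^2>1$ if $\epsilon$ is small enough.

The fourth moments of $T$ are bounded. Along a further subsequence, therefore, $T\wto T_\infty$ with $\E T_\infty^2>1$. It follows that $\P(|T_\infty|>z)>\P(|Z|>z)$ for some $z>0$. By the portmanteau theorem, the interval with $z_{\alpha/2}=z$ undercovers.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Here $\omega_i=2W_i-1$ and $\xi_i=2\omega_i$. Take disjoint groups $A_1,\dots,A_b$ of $q$ units each, none containing unit $1$. Make all pairs within a group reciprocal, and add an arc from unit $1$ to every member of every group. The maximal reach is $bq+1$ and the feedback index is $q$. For $i\in A_c$, let
\[
Y_i=(-1)^cW_1\prod_{j\in A_c\setminus\{i\}}\omega_j,
\]
and set all other outcomes to zero. Since $b$ is even, $\mu=0$. Thus $S=2qW_1\sum_c(-1)^c\prod_{j\in A_c}\omega_j$, which has variance $2q^2b=2q(k-1)$. If $W_1=0$, all outcomes vanish and $\hat\tau=0=\tau(W)$.
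\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:poisson}]
Let $s\ge2$. We first build one block, whose units are the nonzero vectors $u\in\mathbb F_2^s$. For each unit $v$, choose $y_v\in\mathbb F_2^s$ with $\langle v,y_v\rangle=1$. For $u\ne v$, draw the arc $v\to u$ if $\langle u,y_v\rangle=1$.

We claim that the $y_v$ can be chosen so that no $s^2$ units are pairwise reciprocal. Choose them independently and uniformly subject to the constraint. If all pairs in a set $A$ are reciprocal, then for each $v\in A$ the map $\langle\cdot,y_v\rangle$ equals one on the affine hull $F$ of $A$. In particular $0\notin F$. Now fix an affine subspace $F$ of dimension $d$ with $0\notin F$. Each of its $2^d$ points $v$ has this property independently with probability $2^{-d}$. So at least $t$ of them have it with probability at most $1/t!$. There are at most $2^{s^2}$ such subspaces, since each is the affine hull of at most $s$ points. As $(s^2)!>2^{s^2}$, the claim follows.

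Fix such a choice, and define
\[
\zeta=\sum_vW_vy_v\in\mathbb F_2^s,\qquad\chi_u=(-1)^{\langle u,\zeta\rangle},\qquad Y_u=\omega_u\chi_u.
\]
Changing $W_u$ flips both $\omega_u$ and $\chi_u$, so $Y_u$ depends only on the treatments in $\cN_u$. No nonzero $u$ is orthogonal to all the $y_v$, so the $y_v$ span $\mathbb F_2^s$ and $\zeta$ is uniform. The $\chi_u$ are therefore uncorrelated signs of mean zero, and
\[
\sum_u\chi_u=2^s\,\mathbf 1\{\zeta=0\}-1.
\]
Moreover, $\E Y_u=0$ unless $\cN_u$ is empty. A unit $u$ with empty $\cN_u$ satisfies $\langle u,y_v\rangle=\mathbf 1\{u=v\}$ for all $v$. Such units are linearly independent, so there are at most $s$ of them.

The population consists of $2^s$ disjoint copies of this block, so $n=2^s(2^s-1)$. Then $k\le2^s-1<\sqrt n$ and $s\le\log_2n$, which proves (a). We have $\mu\to0$, and $\bar Y=o_p(1)$ by independence of the blocks. Since $Y_i^2=1$, equation \eqref{eqn:tstat} applies and $n\hat V\to4$ in probability. The rest of (b) follows from $X_i=2\chi_i-2\mu\omega_i$. Finally,
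\[
T=\frac{2^s(P_s-1)}{\sqrt n},
\]
where $P_s$ is the number of blocks with $\zeta=0$. This number is binomial with parameters $2^s$ and $2^{-s}$, which proves (c).
\end{proof}

\end{document}
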